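# THE CRITICAL NOISE LEVEL OF A SINGLE STOCHASTIC GRADIENT

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a finite amount of noise can make an unbiased gradient observation worthless. In Euclidean geometry it cannot: the minimax update retains a positive fraction of the noiseless descent, independent of the dimension. We show that this fails for every other $\ell_q$ or Schatten-$q$ gradient norm with $1\le q<2$, the range that extends from SGD to sign and spectral descent. Each such geometry has an explicit critical noise-to-signal ratio $s_q$. Below it, we determine the exact dimension-free minimax descent over all measurable rules. The value is attained by the sign or polar update when $q=1$, and by a clipped fractional power when $q>1$ and the update bound allows the optimal noiseless step. At every ratio above $s_q$, the value in dimension $d$ has order $d^{2-4/q}$, and clipped SGD is optimal up to a constant factor. The same constant gives the exact gradient norm down to which bounded memoryless methods can descend in dimension-free time.

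## 1 Introduction

An update rule converts one noisy gradient into a step. Anonymous (2026) posed the choice of this rule as a minimax problem and solved it for the Euclidean norm. With gradient norm $\mu$ and noise variance $\sigma^2$, a clipped linear rule retains the fraction $\mu^2/(\mu^2+\sigma^2)$ of the noiseless descent, and no rule guarantees more. This fraction is independent of the dimension and never vanishes. Sign and spectral methods measure gradients in other norms, which suggests a question: *is there a noise level beyond which no rule extracts dimension-free progress from an unbiased observation, and which rule is best before that level is reached?*

For gradients measured in $\ell_q$ or Schatten-$q$ norm with $1<q<2$, the critical value of $\sigma/\mu$ is

$$s_q=\min_{0<t<1}\ \frac{1+t}{t^{r}-t}\left(\frac{t^{r}(1+t^{r^2})}{1+t^{r}}\right)^{1/q},\qquad r=q-1. \tag{1}$$

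For $q=1$ it is $s_1=1$. Below $s_q$, a scalar problem with a two-point solution determines both the optimal rule and its guarantee. Above $s_q$, the minimax value drops directly to the order achieved by clipped SGD, with no range of intermediate exponents.

The hard instances spread the gradient over many scales. An observed coordinate may come from a true coordinate of the same sign, or from a larger one of the opposite sign. At the critical level these two explanations cancel. The observation is then unbiased given the gradient, while the gradient has mean almost zero given the observation.

## 2 Related Work

**Minimax design of updates.** Our decision problem is that of Anonymous (2026) with a different norm; that paper names non-Euclidean constraints as a direction for further study. We adapt its clipping inequality and its comparison under shifts of the mean. Its least-favorable law erases the whole observation and leaves a positive guarantee at every noise level. A threshold requires a different construction.

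**Sign, spectral, and power updates.** The update directions that we prove optimal are known. They underlie signSGD (Bernstein et al., 2018), spectral descent and Muon (Carlson et al., 2015; Jordan et al., 2024), stochastic $\ell_p$ descent (Luo et al., 2025), and fractional spectral powers (Dong & Sawin, 2026). Karimireddy et al. (2019) give examples on which signSGD fails. The closest positive result is Lemma 3.1 of Naganuma et al. (2026), which gives normalized steepest descent an expected alignment of at least $\mu-\sigma$ in every norm. Lu et al. (2026) analyze a power update under a relative-noise condition, and Pethick (2026) obtains dimension-free convex rates by averaging past gradients. These works study specified methods. We show that, for $q=1$, no rule improves on the guarantee of Naganuma et al. uniformly in the dimension, and we find its sharp replacement for $q>1$.

**Sharp moment inequalities.** The reciprocal of $s_q$ is the best constant in $|\mathbb EX-c_q(X)|\le C\|X-\mathbb EX\|_q$, where $c_q(X)$ minimizes $\|X-c\|_q$. Cox (1985) solved the related problem with $\|X-c_q(X)\|_q$ on the right. We use standard moment duality (Shapiro, 2001) and a theorem of Heinävaara (2023) that transfers inequalities to matrices. Geometric priors with conflicting conditional means are familiar from the two-envelope problem (Broome, 1995).

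## 3 The Decision Problem in $\ell_q$ and Schatten-$q$ Geometry

### 3.1 One-step descent and the minimax value

Unless stated otherwise, $1\le q<2$. Put $r=q-1$ and $1/p+1/q=1$. The ambient space is either $\mathbb R^d$ with the $\ell_q$ and $\ell_p$ norms, or $\mathbb R^{d\times d'}$, $d'\ge d$, with the Schatten norms. Every result covers both cases. The parameters $\mu,\sigma,L,R$ are positive.

Call $f$ $L$-smooth if $\|\nabla f(x)-\nabla f(y)\|_q\le L\|x-y\|_p$. With $g=\nabla f(x)$, smoothness gives

$$f(x)-f(x-u)\ge\Phi_g(u):=\langle g,u\rangle-\tfrac L2\|u\|_p^2 .$$

If $\|g\|_q=a$, the maximum of $\Phi_g$ over $\|u\|_p\le R$ is

$$\psi(a):=ab_a-\tfrac L2b_a^2,\qquad b_a:=\min\{R,a/L\}.$$

Write $H_\mu=\psi(\mu)$ for the noiseless benchmark.

Let $\mathcal T_R$ be the set of Borel maps with $\|T(z)\|_p\le R$ everywhere. An observation $G$ is admissible for $g$ if $\mathbb EG=g$ and $\mathbb E\|G-g\|_q^2\le\sigma^2$. Define

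$$W_\mu(T)=\inf_{\|g\|_q=\mu}\ \inf_{G\text{ admissible}}\mathbb E\,\Phi_g(T(G)),\qquad V_{\mu,d}=\sup_{T\in\mathcal T_R}W_\mu(T).$$

The noise-to-signal ratio is $s=\sigma/\mu$.

For scalars and vectors, let $J(z)=\operatorname{sgn}(z)|z|^r$ entrywise, with $J(0)=0$. For a matrix with reduced singular value decomposition $U\Sigma V^\top$, let $J(z)=U\Sigma^rV^\top$. For $z\ne0$ we have $\langle z,J(z)\rangle=\|z\|_q^q$ and $\|J(z)\|_p=\|z\|_q^r$. When $q>1$, $J$ is the gradient of $\|\cdot\|_q^q/q$. Clipping is radial: $\operatorname{clip}_b(u)=u/\max\{1,\|u\|_p/b\}$.

### 3.2 A scalar alignment problem

For a real random variable $Z$, write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ and set

$$\Gamma(Z)=\frac{\mathbb EJ(Z)}{\|Z\|_q^{r}},\qquad \gamma_q(s)=\Big(\inf\{\Gamma(Z):\mathbb EZ=1,\ \|Z-1\|_q\le s\}\Big)_+ . \tag{2}$$

Here $Z$ plays the role of the factor by which noise multiplies a coordinate.

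For $0<\pi<1$ and $0<t<\pi/(1-\pi)$, let $Z_{\pi,t}$ equal $z_+:=1/(\pi-(1-\pi)t)$ with probability $\pi$, and $-tz_+$ otherwise. Its mean is one. Its deviation $S=\|Z_{\pi,t}-1\|_q$ and its alignment are

$$S=\frac{(1+t)\,[\pi(1-\pi)^q+(1-\pi)\pi^q]^{1/q}}{\pi-(1-\pi)t},\qquad \Gamma=\frac{\pi-(1-\pi)t^r}{(\pi+(1-\pi)t^q)^{1/p}} . \tag{3}$$

For $q>1$, the alignment vanishes when $\pi=t^r/(1+t^r)$ with $t<1$. Substituting this into $S$ gives the expression minimized in (1). General laws do no better.

**Proposition 1 (The scalar threshold).** *We have $\gamma_q(s)>0$ if and only if $s<s_q$. For $q=1$, $\gamma_1(s)=(1-s)_+$. For $1<q<2$ and $0<s\le s_q$, the infimum in (2) equals $\gamma_q(s)$ and is attained by a law $Z_s=Z_{\pi,t}$ with $S=s$.*

Appendix A contains the proof. Computing $\gamma_q(s)$ is therefore a minimization along one curve in (3).

## 4 Optimal Updates on Either Side of the Critical Level

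In this section the rule may use the gradient norm $\mu$.

### 4.1 How much progress survives in high dimension?

For $s<s_q$, consider the rule

$$T_\mu(z)=\begin{cases}b_{\mu-\sigma}\,J(z),&q=1,\\[2pt] \operatorname{clip}_{b_\mu}\!\big(k_\mu J(z)\big),\quad k_\mu=\dfrac{2H_\mu\,\gamma_q(s)}{\mu^q\|Z_s\|_q^{r}},&1<q<2.\end{cases} \tag{4}$$

For $s\ge s_q$, set $T_\mu=0$. No parameter depends on $d$. Appendix B derives the guarantee of this rule from a dual certificate for (2). Here we construct observations that limit every rule.

A *table* is a finite list of real pairs $(a_i,y_i)$, with $a\ne0$, that carries two partitions:

- On each *block*, $a_i$ is constant and equals the average of the $y_i$.
- On each *class*, $y_i$ is constant.

Let $\bar a_i$ be the average of $a$ over the class of $i$. The *noise* of the table is $\|y-a\|_q/\|a\|_q$, and its *residual* is $\|\bar a\|_q/\|a\|_q$.

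**Lemma 2 (Shuffling a table).** *Suppose a table has at most $d$ pairs, noise at most $s$, and residual $\delta$. Then there is a finitely supported random pair $(g,G)$ such that, surely,*

$$\|g\|_q=\mu,\quad \mathbb E[G\mid g]=g,\quad \|G-g\|_q\le s\mu,\quad \|\mathbb E[g\mid G]\|_q\le\delta\mu .$$

*Consequently, $V_{\mu,d}\le\psi(\delta\mu)$.*

*Proof.* Pad the table with pairs $(0,0)$ to length $d$ and rescale so that $\|a\|_q=\mu$. Apply the same uniform random permutation to $a$ and $y$ to obtain $g$ and $G$. In the matrix case, place both on the diagonal.

Given $g$, the pair in position $i$ is uniform among the pairs with first entry $g_i$. These form a union of blocks, so $\mathbb E[G_i\mid g]=g_i$. Similarly, $\mathbb E[g_i\mid G]$ is the average of $a$ over a level set of $y$, which is a union of classes. Jensen's inequality gives $\|\mathbb E[g\mid G]\|_q\le\|\bar a\|_q$. Finally, every $T\in\mathcal T_R$ satisfies

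$$W_\mu(T)\le\mathbb E\,\Phi_g(T(G))=\mathbb E\,\Phi_{\mathbb E[g\mid G]}(T(G))\le\psi(\delta\mu).\qquad\square$$

Given rational $(\pi,t)$, form a *ladder* with blocks $k=0,\dots,K$. Block $k$ has $n_k$ pairs with $a=(-t)^k$. A fraction $\pi$ of them have $y=z_+(-t)^k$ and belong to class $k$. The others have $y=z_+(-t)^{k+1}$ and belong to class $k+1$. For all block sizes, the noise is exactly $S$. For $1\le k\le K$, class $k$ has $\pi n_k+(1-\pi)n_{k-1}$ pairs, and its first entries sum to

$$(-t)^k\big(\pi n_k-(1-\pi)n_{k-1}/t\big). \tag{5}$$

Take $n_k$ proportional to $t^{-qk}$, so that all blocks contribute equally to $\|a\|_q^q$. Measured in units of this contribution, each interior class adds

$$\frac{|\pi-(1-\pi)t^r|^q}{(\pi+(1-\pi)t^q)^{r}}=|\Gamma|^q$$

to $\|\bar a\|_q^q$. The two end classes add $\pi$ and $1-\pi$. Hence

$$\delta^q=\frac{K|\Gamma|^q+1}{K+1}. \tag{6}$$

A long ladder thus limits every rule to the scalar alignment.

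**Theorem 3 (Exact dimension-free minimax descent).** *Let $\gamma=\gamma_q(\sigma/\mu)$. In every dimension $W_\mu(T_\mu)\ge\gamma^2H_\mu$, while $\limsup_{d\to\infty}V_{\mu,d}\le\psi(\gamma\mu)$. In particular, $\inf_dV_{\mu,d}>0$ if and only if $\sigma/\mu<s_q$. If $q=1$ or $R\ge\mu/L$, then*

$$\inf_dV_{\mu,d}=\lim_{d\to\infty}V_{\mu,d}=\psi(\gamma\mu), \tag{7}$$

*and $T_\mu$ guarantees this value in every dimension.*

Appendix B completes the argument. The guarantee of $T_\mu$ uses only the $q$-th moment of the noise, and the hard instances have surely bounded noise. The value (7) is therefore the same under every moment bound of order between $q$ and $\infty$.

### 4.2 What remains above the critical level?

In a fixed dimension, a linear rule always makes some progress. Put $\theta=2/q-1$. Comparison of norms gives $\|g\|_2^2\ge\mu^2d^{-\theta}$ and $\mathbb E\|G\|_p^2\le\mathbb E\|G\|_2^2\le\mu^2+\sigma^2$. Therefore

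$$\mathbb E\,\Phi_g\Big(\frac{d^{-\theta}G}{L(1+s^2)}\Big)\ge\frac{\mu^2}{2L}\cdot\frac{d^{-2\theta}}{1+s^2}. \tag{8}$$

For $s>s_q$ this order cannot be improved. A two-point law with $\Gamma<0$ is then available. We choose the block sizes so that every sum (5) vanishes, which leaves class $0$ with a small share of the gradient. The unused noise budget then pays for reducing this class to a single coordinate.

**Theorem 4 (Collapse to clipped SGD).** *For every $s=\sigma/\mu>s_q$, there is $C=C(q,s)$ such that, for all $d$,*

$$\frac{H_\mu}{1+s^2}\,d^{\,2-4/q}\le V_{\mu,d}\le C\,\frac{\mu^2}{L}\,d^{\,2-4/q}.$$

*The rule $z\mapsto\operatorname{clip}_{b_\mu}\!\big(2H_\mu d^{-\theta}z/(\mu^2+\sigma^2)\big)$ guarantees the lower bound.*

The construction is carried out in Appendix C. The ratio of the two bounds depends only on $q$, $s$, and $LR/\mu$.

### 4.3 Examples

**Sign and polar updates.** For $q=1$ and $R\ge\mu/L$, the dimension-free value is

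$$\frac{(\mu-\sigma)_+^2}{2L}.$$

For $\sigma<\mu$, signSGD and momentum-free Muon attain it with step length $(\mu-\sigma)/L$. At every fixed ratio $\sigma/\mu>1$, the best rule guarantees only order $d^{-2}$. The critical ladder has $\pi=1/2$, and its noise is symmetric in each coordinate: $G_i=(1\pm S)g_i$ with $S=(1+t)/(1-t)$.

**Fractional powers.** Numerical evaluation of (1) gives $s_{4/3}\approx1.84$ for cube-root updates and $s_{3/2}\approx2.52$ for square-root updates. These rules make dimension-free progress well beyond the point where the bound $\mu-\sigma$ becomes vacuous.

**The Euclidean limit.** Appendix A.3 shows that

$$\lim_{q\uparrow2}\,(2-q)s_q=\min_{x>0}\frac{\cosh x}{x}\approx1.509 .$$

At $q=2$, definition (2) gives $\gamma_2(s)^2=1/(1+s^2)$, and the second line of (4) becomes the rule of Anonymous (2026).

## 5 Fixed Updates and the Exact Noise Floor

Along a trajectory the gradient norm is unknown. Following Anonymous (2026), we calibrate the rule at a target $m$ and use it at all larger norms. For $q>1$, the payoff $\Phi_{me}(T_m(z))$ cannot decrease when $z$ moves in the direction of the unit vector $e$. This extends the guarantee above the target.

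**Theorem 5 (Calibration at a target norm).** *If $m>\sigma/s_q$, then in every dimension*

$$W_\mu(T_m)\ge\frac\mu m\,\gamma_q(\sigma/m)^2H_m\quad\text{for all }\mu\ge m .$$

To state a converse, call a method *memoryless* if

$$x_{j+1}=x_j-\eta_jT^{(j)}(G_j),$$

where the rules $T^{(j)}\in\mathcal T_R$ are fixed in advance. The multipliers $\eta_j\in[0,1]$ may depend on the whole history. An *instance* is an $L$-smooth $f$ with $f(x_0)-\inf f\le\Delta$, together with observations $G_j$ that are admissible for $\nabla f(x_j)$ conditionally on the past. Let $\tau$ be the first $j$ with $\|\nabla f(x_j)\|_q<m$.

**Theorem 6 (The noise floor is $\sigma/s_q$).** *If $m>\sigma/s_q$, the iteration $x_{j+1}=x_j-T_m(G_j)$ satisfies, on every instance,*

$$\mathbb E\tau\le\frac{\Delta}{\gamma_q(\sigma/m)^2H_m}.$$

*If $0<m<\sigma/s_q$ and $\Delta\ge m^2/L$, then for every $d$ and every memoryless method there is an instance with*

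$$\mathbb E\tau\ge c\,\frac{\Delta}{mR}\,d^{(2-q)/(4-q)},\qquad c=c(q,\sigma/m)>0 .$$

Both theorems are proved in Appendix D. The lower bound concerns actual trajectories, so the threshold does not come from slack in the smoothness inequality.

## 6 Conclusion and Limitations

Among the $\ell_q$ and Schatten-$q$ geometries with $1\le q\le2$, only the Euclidean one permits dimension-free descent from a single observation at every noise level. Each of the others has an exact threshold. Power updates give dimension-free progress below it, and clipped SGD has the optimal order above it.

For $1<q<2$ and $R<\mu/L$, the threshold is exact, but the dimension-free value is only placed between $\gamma^2H_\mu$ and $\psi(\gamma\mu)$. The ladders need dimension exponential in their length, so better guarantees may hold in moderate dimensions. We do not determine the rate of decay at $s=s_q$ or treat $q>2$. The lower bound on $\tau$ is not claimed to have the best exponent, and it does not cover momentum methods.

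## A Solution of the Scalar Problem

In A.1 and A.2 we assume $1<q<2$.

### A.1 A dual certificate

Let $\bar\gamma(s)$ be the infimum in (2) before the positive part is taken. Write a feasible variable as $1+sY$, with $\mathbb EY=0$ and $\|Y\|_q\le1$. The bounds $|J(x)-J(y)|\le2|x-y|^r$, $\|1+sY\|_q\ge1$, and $|\Gamma|\le1$ give

$$|\Gamma(1+sY)-\Gamma(1+s'Y)|\le3|s-s'|^r.$$

Thus $\bar\gamma$ is continuous and nonincreasing, with $\bar\gamma(0)=1$. By (3) it has a zero. Let $s^*$ be its first zero, and fix $0<s\le s^*$.

A minimizing sequence is bounded in $L_q$. Along a subsequence, it converges in law to some $Z$, and its $q$-th absolute moments converge to $N=\mathbb E|Z|^q+\omega$ with $\omega\ge0$. The continuous functions $x$, $J(x)$, and $|x-1|^q-|x|^q$ are $o(|x|^q)$, so their expectations converge. With $M=\mathbb EJ(Z)$,

$$\mathbb EZ=1,\qquad \mathbb E|Z-1|^q+\omega\le s^q,\qquad M/N^{1/p}=\bar\gamma(s)\ge0 .$$

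Put $\alpha=M/(pN)$ and $c=M-\alpha N$. Mix any feasible law $Z'$ into the minimizing sequence, pass to the limit, and differentiate in the mixing weight at zero. This gives $\mathbb E[J(Z')-\alpha|Z'|^q]\ge c$.

Consequently, the function

$$\Omega(x,y)=\inf\{\mathbb E[J(Z')-\alpha|Z'|^q]:\mathbb EZ'=x,\ \mathbb E|Z'-1|^q\le y\}$$

equals $c$ at $(1,s^q)$. It is convex, nonincreasing in $y$, and finite on $\{y\ge|x-1|^q\}$, which contains that point in its interior. It therefore has a subgradient $(\beta,-\lambda)$ there, with $\lambda\ge0$. Testing point masses yields

$$F(x):=J(x)-\alpha|x|^q-c-\beta(x-1)+\lambda(|x-1|^q-s^q)\ge0\quad(x\in\mathbb R). \tag{A.1}$$

Letting $x\to\infty$ shows that $\lambda\ge\alpha$. Direct substitution gives

$$\mathbb EF(Z)+(\lambda-\alpha)\omega+\lambda\big(s^q-\omega-\mathbb E|Z-1|^q\big)=0. \tag{A.2}$$

All three terms are nonnegative, so each vanishes. In particular, $F=0$ on the support of $Z$.

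### A.2 The minimizer has two atoms

Since $F(x)<F(0)$ for small negative $x$, the origin is not a zero of $F$. The support of $Z$ therefore has a least positive point $z$, and $F(z)=F'(z)=0$. Set

$$w=1/z,\qquad \epsilon=1-r,\qquad A=q\alpha=rM/N,\qquad B=q\lambda.$$

We have $M\le N^{1/p}\le N$ and $M\le\mathbb E[Z^r;Z>0]\le wN$. Hence $0\le A\le r\min\{1,w\}$. For $x\ne0,1$,

$$F''(x)=r|x-1|^{-\epsilon}\big(B-\chi(1/x)\big),\qquad \chi(v)=(A+\epsilon v)|1-v|^\epsilon .$$

The function $\chi$ increases strictly up to $v_0=(1-A)/(1+\epsilon)>0$, decreases strictly on $[v_0,1]$, and increases strictly afterwards. For $v<0$ we get $\chi(v)<A\le B$, so $F$ is strictly convex on $(-\infty,0)$.

We claim that $\chi\le B$ on $[0,w]$. The bound $\chi(w)\le B$ follows from $F''(z)\ge0$, or from $\chi(1)=0$ when $z=1$. Moreover, $F(-z)-F(z)+2zF'(z)\ge0$ expands to

$$BD\ge z^q(A+\epsilon w),\qquad D=\frac12\int_{|z-1|}^{z+1}x^r\,dx+zJ(z-1). \tag{A.3}$$

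*Case $z\ge2$.* Here $v_0\ge(1-rw)/(1+\epsilon)\ge w$. Thus $\chi\le\chi(w)\le B$ on $[0,w]$.

*Case $z\le1$.* Concavity of $x^r$ gives $D\le z-z(1-z)^r\le z^2\le z^q$. By (A.3), $B\ge A+\epsilon\ge\chi$ on $[0,1]$. On $[1,w]$ we have $\chi\le\chi(w)\le B$.

*Case $1<z<2$.* Concavity gives

$$D\le z^q\big(w+(1-w)^r\big)\le z^q\big(w^r+(1-w)^r\big)\le2^\epsilon z^q,$$

so $B\ge2^{-\epsilon}(A+\epsilon w)$. For $0\le v\le w$, the ratio $(A+\epsilon v)/(A+\epsilon w)$ is nondecreasing in $A$. Using $A\le rw$ and then weighted AM–GM,

$$\frac{\chi(v)}{A+\epsilon w}\le\frac{(rw+\epsilon v)(1-v)^\epsilon}{w}\le\frac1w\Big(\frac{rw+\epsilon}{1+\epsilon}\Big)^{1+\epsilon}\le2^{-\epsilon}.$$

For the last step, multiply by $w$. The left side is then convex in $w$ and the right side is linear, so it suffices to check the endpoints of $[1/2,1]$. Equality holds at $w=1/2$, and the inequality at $w=1$ follows from $1+\epsilon\ge2^\epsilon$. This proves the claim.

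Since $\chi=B$ at no more than three points, $F$ is strictly convex on $[z,\infty)$. Hence $Z$ has one positive atom and at most one negative atom. The claim also gives $B>\chi(0)=A$. By (A.2), $\omega=0$ and $\|Z-1\|_q=s>0$. Thus both atoms are present, and $Z=Z_{\pi,t}$ attains the infimum.

At $s=s^*$, this shows that $s^*$ is the least value of $S$ subject to $\Gamma=0$ in (3). That value is $s_q$, which proves Proposition 1 for $q>1$.

### A.3 Endpoints and rational parameters

For $q=1$, the inequality $\operatorname{sgn}x\ge x-|x-1|$ gives $\Gamma(Z)\ge1-s$. In (3), $\Gamma=2\pi-1$, and $S\to2(1-\pi)$ as $t\downarrow0$. Hence $\gamma_1(s)=(1-s)_+$, completing Proposition 1.

We will use two consequences.

- **(R1)** If $0<s\le s_q$, there are rational $(\pi,t)$ with $S<s$ and $\Gamma$ arbitrarily close to $\gamma_q(s)$.
- **(R2)** If $s>s_q$, there are rational $(\pi,t)$ with $S<s$ and $\Gamma<0$.

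For $q=1$, both follow from the preceding formulas. For $q>1$, obtain (R1) by shrinking $Z_s$ slightly toward its mean. Obtain (R2) by slightly decreasing $\pi$ in $Z_{s_q}$. In each case, continuity permits a further perturbation to rational parameters.

For the limit $q\uparrow2$, multiply the expression minimized in (1) by $2-q$. The product converges locally uniformly on $(0,1)$ to $(1+t)/(\sqrt t\log(1/t))$. Because $t^r-t\le(2-q)t^r\log(1/t)$, it is at least $t^{-r^2/q}/\log(1/t)$. The minimizers therefore stay in a compact subset of $(0,1)$, and the minima converge. Substituting $t=e^{-2x}$ gives the limit in Section 4.3.

## B Proof of the Dimension-Free Minimax Value

### B.1 A pointwise certificate for vectors and matrices

Let $1<q<2$ and $s<s_q$. For real $a\ne0$ and $y$, the inequality $|a|^qF(y/a)\ge0$ reads

$$aJ(y)-\alpha|y|^q\ge(c+\lambda s^q)|a|^q+\beta J(a)(y-a)-\lambda|y-a|^q .$$

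By continuity it also holds at $a=0$. Summing over coordinates gives, for $\|g\|_q=1$ and all $z$,

$$\langle g,J(z)\rangle-\alpha\|z\|_q^q\ge c+\beta\langle J(g),z-g\rangle-\lambda\big(\|z-g\|_q^q-s^q\big). \tag{B.1}$$

For matrices we use the following result (Heinävaara, 2023, Theorem 1.4 and Corollary 1.5). *For any two matrices $g,z$ of the same size, there are real functions $a,y$ in $L_q$ of a positive measure such that*

$$\|x_1g+x_2z\|_q^q=\int|x_1a+x_2y|^q\quad\text{for all }x_1,x_2\in\mathbb R. \tag{B.2}$$

Rectangular matrices are covered by padding with zeros. Differentiating (B.2) gives $\langle g,J(z)\rangle=\int aJ(y)$ and $\langle J(g),z\rangle=\int J(a)y$. Integrating the scalar inequality therefore proves (B.1) for matrices.

Suppose for now that $\mu=L=1$. An admissible $G$ has $\mathbb E\|G-g\|_q^q\le s^q$, so (B.1) yields

$$\mathbb E\langle g,J(G)\rangle\ge M+\alpha\big(\mathbb E\|G\|_q^q-N\big).$$

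Since $2/p\le1$, the tangent line at $N$ gives

$$\|J(G)\|_p^2=\big(\|G\|_q^q\big)^{2/p}\le N^{2/p}+\tfrac2pN^{2/p-1}\big(\|G\|_q^q-N\big).$$

Choose $\eta=M/N^{2/p}=\gamma/\|Z_s\|_q^r$. The terms containing $\mathbb E\|G\|_q^q-N$ cancel, leaving

$$\mathbb E\,\Phi_g(\eta J(G))\ge\eta M-\tfrac12\eta^2N^{2/p}=\gamma^2/2 .$$

For general $\mu$ and $L$, scaling shows that $U(z)=(\mu\eta/L)J(z/\mu)$ guarantees $\gamma^2\mu^2/(2L)$.

### B.2 Enforcing the update bound

The next inequality is a form of Lemma A.1 of Anonymous (2026) that holds in any norm. Let $\|g\|_q=\mu$ and $\kappa=2LH_\mu/\mu^2\in(0,1]$. For every $u$,

$$\Phi_g\big(\operatorname{clip}_{b_\mu}(\kappa u)\big)\ge\kappa\,\Phi_g(u). \tag{B.3}$$

Without clipping, this follows from $\kappa^2\le\kappa$. With clipping, put $x=\|u\|_p$. Since $\langle g,u\rangle\le\mu x$, the left side is at least $\kappa\langle g,u\rangle-\kappa\mu x+H_\mu$. This exceeds the right side by $\kappa(\mu-Lx)^2/(2L)$.

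Applying (B.3) to $U$ gives the rule (4) and the bound $W_\mu(T_\mu)\ge\gamma^2H_\mu$. If $R\ge\mu/L$, this bound equals $\psi(\gamma\mu)$.

For $q=1$, we recall the bound of Naganuma et al. (2026). Pointwise, $\langle g,J(G)\rangle\ge\|G\|_1-\|G-g\|_1$, and the right side has expectation at least $\mu-\sigma$. Hence

$$W_\mu(bJ)\ge b(\mu-\sigma)-Lb^2/2\qquad(0\le b\le R). \tag{B.4}$$

For $\sigma<\mu$, the choice $b=b_{\mu-\sigma}$ guarantees $\psi(\gamma\mu)$. This is at least $\gamma^2H_\mu$, as the feasible length $\gamma b_\mu$ shows. For every $q$, the zero rule handles $s\ge s_q$.

### B.3 The matching upper bound

Let $s\le s_q$, and choose $(\pi,t)$ from (R1). For fixed $K$, the residual of the ladder is a continuous, scale-invariant function of the block sizes. Integer sizes with every $\pi n_k$ integral therefore approach (6) arbitrarily closely, and the noise remains $S<s$. Lemma 2 applies to each such table in all sufficiently large dimensions.

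Letting $K\to\infty$ and then $\Gamma\to\gamma$ proves $\limsup_dV_{\mu,d}\le\psi(\gamma\mu)$. The case $s>s_q$ follows from the case $s=s_q$, since the value is nonincreasing in $\sigma$. Together with B.2, this proves Theorem 3. $\square$

## C The Value above the Critical Level

The lower bound in Theorem 4 follows from (8) and (B.3). Since $\psi(a)\le a^2/(2L)$, the upper bound follows from Lemma 2 and the next lemma.

**Lemma C.1.** *For $s>s_q$ and every $d$, some table has at most $d$ pairs, noise at most $s$, and residual at most $C(q,s)d^{-\theta}$.*

*Proof.* Fix $(\pi,t)$ from (R2). Call $\sum|y_i-a_i|^q$ the *cost* of a set of pairs. Call a class *balanced* if its first entries sum to zero.

*Step 1: reducing a class to one pair.* Consider a class of $n=2^\ell$ copies of $(1,z_+)$. We add blocks of total size and cost at most $C_1n$, where $C_1$ depends only on $q$ and $z_+$. Afterwards, the only unbalanced class will be a single pair with $|a|\le n^{1/p}$.

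Suppose the current unbalanced class consists of $v$ copies of $(a,y)$. A *move* with positive integers $(u,v')$ adds one block, made of $u$ copies of $(a',y)$ and $v'$ copies of $(a',y')$, where

$$a'=-\frac{va}{u},\qquad y'=\frac{(u+v')a'-uy}{v'}.$$

The second entries of this block average to $a'$. Its first $u$ pairs join the current class and balance it. Its other $v'$ pairs form the new unbalanced class.

Since $r<1$, we can fix a power of two $x\ge2$ with $(2x)^r<x$. Let $j_*$ be the largest integer with $x^{j_*}\le n^{1/p}$; for $q=1$ it is zero. Make $j_*$ moves with $u=v/x$ and $v'=u/(2x)$. These sizes are integers, because $2x^2\le x^p$ when $q>1$. After $j$ moves,

$$v_j=n(2x^2)^{-j},\qquad |a_j|=x^j,\qquad |y_j|\le2x|y_{j-1}|+4x^{j+1}.$$

The recursion gives $|y_j|\le(z_++4x)(2x)^j$. Move $j$ therefore adds $O(v_j)$ pairs, at cost

$$O\big(v_j(2x)^{qj}\big)=O\Big(n\big((2x)^r/x\big)^j\Big).$$

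Both bounds sum to $O(n)$.

Make one last move with $u=v_{j_*}$ and $v'=1$. Its first $u$ pairs cost $O(v_{j_*}(2x)^{qj_*})=O(n)$. The remaining pair satisfies

$$|a'|=x^{j_*}\le n^{1/p},\qquad |y'|=O\big(v_{j_*}(2x)^{j_*}\big)=O(nx^{-j_*})=O(n^{1/q}),$$

so it also costs $O(n)$. This completes Step 1.

*Step 2: balancing a ladder.* Since $\Gamma<0$, we have $\rho:=(1-\pi)t^r/\pi>1$. Fix $K$ with $S^q+C_1\rho^{-K}\le s^q$, and take the ladder with

$$n_k=n_0\Big(\frac{1-\pi}{\pi t}\Big)^k .$$

By (5), classes $1,\dots,K$ are balanced. Balance class $K+1$ by adding a block of $(1-\pi)n_K/(tz_+)$ pairs with $a=y=z_+(-t)^{K+1}$. This block has zero cost.

All counts are rational multiples of $n_0$. There is thus a fixed integer $I$ such that $\pi n_0=In$ makes them integers for every $n=2^\ell$. Split class $0$ into $I$ classes of size $n$, and apply Step 1 to each.

Block $K$ contributes $n_0\rho^K\ge In\rho^K$ to $\|a\|_q^q$. The total cost is therefore at most

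$$S^q\|a\|_q^q+C_1In\le s^q\|a\|_q^q .$$

Only $I$ singleton classes are unbalanced, so the residual is at most $I^{1/q}n^{1/p}/(In)^{1/q}=n^{-\theta}$. The table has at most $C_2n$ pairs, where $C_2=C_2(q,s)$. For $d\ge C_2$, take the largest $n=2^\ell\le d/C_2$. For $d<C_2$, use the single pair $(1,1)$ and enlarge the constant. $\square$

## D Fixed Calibration and the Noise Floor

### D.1 Proof of Theorem 5

For $q=1$, apply (B.4) with $b=b_{m-\sigma}$. Since $\mu\ge m$,

$$W_\mu(T_m)\ge b\mu-\frac\mu m\Big(b\sigma+\frac L2b^2\Big)=\frac\mu m\psi(m-\sigma)\ge\frac\mu m\gamma_1(\sigma/m)^2H_m .$$

Let $q>1$. Fix $e$ with $\|e\|_q=1$ and any $\xi$. For real $v$, define

$$\nu(v)=\|ve+\xi\|_q,\qquad \phi(v)=\langle e,J(ve+\xi)\rangle,\qquad h(v)=\Phi_{me}\big(T_m(ve+\xi)\big).$$

We show that the continuous function $h$ is nondecreasing. The function $\nu$ is convex and 1-Lipschitz. It has at most one zero, and $\phi=\nu^r\nu'$ elsewhere. On the rays where $k_m\nu^r\ge b_m$, we have $h=mb_m\nu'-Lb_m^2/2$, which is nondecreasing.

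On the remaining interval, $h=mk_m\phi-Lk_m^2\nu^{2r}/2$. Regard $e$ and $\xi$ as functions in $L_q$, using (B.2) for matrices. By Tonelli's theorem, $\phi=\int eJ(ve+\xi)$ is locally absolutely continuous. For almost every $v$,

$$\phi'(v)=r\int_{\{e\ne0\}}e^2|ve+\xi|^{q-2}\ge r\,\nu(v)^{r-1}.$$

The last step is Hölder's inequality in the form $1=\int|e|^q\le(\phi'/r)^{q/2}\nu^{q(2-q)/2}$. Since $|\nu'|\le1$ and $Lk_m\nu^r\le Lb_m\le m$,

$$h'\ge rk_m\nu^{r-1}\big(m-Lk_m\nu^r\big)\ge0$$

almost everywhere on this interval. Away from the possible zero of $\nu$, $h$ is locally absolutely continuous there. Continuity now shows that $h$ is nondecreasing on $\mathbb R$.

Let $G=\mu e+\xi$ be admissible, with $\mu\ge m$. Then $me+\xi$ is admissible for $me$. Also, $\Phi_{\mu e}\ge(\mu/m)\Phi_{me}$ pointwise. Hence

$$\mathbb E\,\Phi_{\mu e}(T_m(G))\ge\frac\mu m\mathbb Eh(\mu)\ge\frac\mu m\mathbb Eh(m)\ge\frac\mu mW_m(T_m).$$

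Theorem 3 completes the proof. $\square$

### D.2 Proof of Theorem 6

For the upper bound, apply Theorem 5 conditionally on the past at every step before $\tau$. The steps are bounded, so all expectations over a finite horizon $n$ exist. Telescoping gives

$$\Delta\ge\mathbb E\big[f(x_0)-f(x_{\tau\wedge n})\big]\ge\gamma_q(\sigma/m)^2H_m\,\mathbb E[\tau\wedge n].$$

Let $n\to\infty$.

For the lower bound, put $\zeta=\theta/(1+2\theta)=(2-q)/(4-q)$ and $k=\lceil d^{2\zeta}\rceil$. Take $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates, on the diagonal in the matrix case. On each group, place an independent pair from Lemmas 2 and C.1, with norm $mk^{-1/q}$ and ratio $\sigma/m$. Set all other entries to zero. The combined pair satisfies

$$\|g\|_q=m,\quad \mathbb E[G\mid g]=g,\quad \|G-g\|_q\le\sigma,\quad \|\mathbb E[g\mid G]\|_q\le Cmd^{-\zeta}.$$

Let $T\in\mathcal T_R$, and let $u^{(i)}$ be the restriction of $T(G)$ to group $i$. These restrictions have joint $\ell_p$ norm at most $R$; for matrices, taking the diagonal does not increase the Schatten norm. Given $G$, the groups of $g$ are independent. Thus

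$$\operatorname{Var}\big(\langle g,T(G)\rangle\mid G\big)\le m^2k^{-2/q}\sum_i\|u^{(i)}\|_p^2\le m^2k^{-2/q}k^{1-2/p}R^2=\frac{m^2R^2}{k}.$$

Combining this with the bound on the conditional mean gives

$$\mathbb E|\langle g,T(G)\rangle|\le\varepsilon:=(C+1)mRd^{-\zeta}\quad\text{for every }T\in\mathcal T_R. \tag{D.1}$$

Define $f_g(x)=\varphi(\langle g,x-x_0\rangle)$, where $\varphi(0)=0$ and

$$\varphi'(v)=\min\Big\{1,\ \big(1+\tfrac{L}{m^2}(v+\Delta/2)\big)_+\Big\}.$$

This objective is $L$-smooth, and its initial gap is $\Delta/2+m^2/(2L)\le\Delta$. Given $g$, draw independent copies $G'_j$ of $G$, and let the oracle return $G_j=\nabla f_g(x_j)+G'_j-g$. Each value of $g$ defines an instance.

Before $\tau$, the gradient equals $g$, so $G_j=G'_j$. At time $\tau$, we have $\langle g,x_0-x_\tau\rangle>\Delta/2$. Whatever the multipliers $\eta_j$, the event $\tau\le n$ therefore implies

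$$\sum_{j<n}|\langle g,T^{(j)}(G'_j)\rangle|>\Delta/2 .$$

By (D.1) and Markov's inequality, this has probability at most $2n\varepsilon/\Delta$. Taking $n=\lfloor\Delta/(4\varepsilon)\rfloor$ gives $\mathbb E\tau\ge(n+1)/2\ge\Delta/(8\varepsilon)$, averaged over $g$. At least one value of $g$ satisfies the same bound. $\square$
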